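# On the Convergence of Recursive Algorithms Coupled to Hyperbolic Systems on a Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ljung's theorem derives convergence of a recursive algorithm from a noise condition, a boundedness condition and a stability condition, provided that the observations forget old estimates. Here the theorem is extended to observations that depend sensitively on old estimates. They come from a uniformly hyperbolic $C^{1+\alpha}$ system on a torus, which is steered by the algorithm, may vary arbitrarily in time, and has an initial state with a density. The corrections are uniformly Lipschitz with fading memory, and the gains $\gamma_n$ are non-increasing with a small first term.

If the corrections have uniformly Hölder derivatives, Ljung's three conditions give convergence with probability one, however slowly the gains tend to zero. For every modulus of continuity of the derivatives, the exact gain condition under which the theorem holds for the whole class is found. For Lipschitz corrections it is $\gamma_n(\gamma_1+\dots+\gamma_n)\to0$. Neutral modes are also allowed, under an averaging hypothesis and $\gamma_n\log n\to0$.

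AMS Classification No: 62L20, 37D20

Keywords: Recursive stochastic algorithms, stochastic approximation, hyperbolic dynamics, averaging.

## 1. Introduction

Ljung (1975, 1977) showed that convergence of a recursive stochastic algorithm can be read off from an ordinary differential equation (ODE). The corrections must average to a limit $f(b)$ when the parameter is frozen at $b$, the estimates must keep returning to a bounded set, and $\dot x=f(x)$ must be stable. The method has since been developed by Kushner and Clark (1978) and Benaïm (1996). Controlled Markov observations are treated by Benveniste, Métivier and Priouret (1990) and Borkar (2006). Recent work concerns boundedness (Borkar et al. (2025), Liu, Chen and Zhang (2025)), slowly decreasing gains (Lauand and Meyn (2024)) and non-Markov noise (Borkar (2026)).

When the estimate acts on the observed system, this theory obtains an ODE by assuming that the system forgets its past. It may do so along each path, or in distribution, through a Poisson equation or a unique stationary law. A chaotic system without added noise meets none of these assumptions.

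This paper proves a theorem that contains Ljung's and also covers hyperbolic systems on a torus, under the regularity and gain assumptions of Section 2. No stationarity is required. The noise condition is still imposed only on the frozen system, although frozen and actual trajectories separate exponentially fast. A second theorem shows that the condition linking the gains to the smoothness of the corrections is exact.

The closest earlier results belong to averaging theory: Kifer (2009), Dolgopyat (2004, 2005), and De Simoi and Liverani (2018). They treat time-invariant systems with a constant gain $\gamma$, and include bounds $e^{-c/\gamma}$ on the probability of a deviation from the ODE. Kassing and Miwa (2026) let the gain decrease, with a diffusion as the fast process.

Bounds of this type do not settle the present problem. For slowly decreasing gains they are not summable. For rough corrections, the algorithm can use its whole past to concentrate the state on the exceptional set. The main new steps here are a transfer of the noise condition that needs no summability of such bounds, and a sharp estimate of this concentration.

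## 2. A Class of Algorithms

The algorithms have the form

$$x_{n+1}=x_n+\gamma_{n+1}Q_n(x_0,\dots,x_n;\theta_0,\dots,\theta_n),\qquad \theta_{n+1}=G_n(x_n,\theta_n), \tag{1a}$$

with positive deterministic gains such that

$$\gamma_n\to0,\qquad t_n=\gamma_1+\dots+\gamma_n\to\infty. \tag{1b}$$

The estimate $x_n$ lies in $R^m$. The state $\theta_n$ of the observed system lies on a torus $R^p/\Lambda$ and is represented in $R^p$. Thus $Q_n$ is $\Lambda$-periodic in each $\theta_k$, and $G_n(b,\theta+\ell)-G_n(b,\theta)\in\Lambda$ for $\ell\in\Lambda$.

The maps $Q_n$, $G_n$ and the point $x_0$ may depend measurably on a random input sequence $e$ with any distribution. Given $e$, the initial state $\theta_0$ has a density. The case $p=0$ is Ljung's class, with the observation absorbed into $Q_n$.

Write $Q_n(b(\cdot),\theta(\cdot))$ for the correction as a function of the two sequences, and $Q_n(b,\theta(\cdot))$ when the first is constant. Let $\bar\theta_n(b)$ be the frozen orbit: $\bar\theta_0=\theta_0$ and $\bar\theta_{n+1}=G_n(b,\bar\theta_n)$.

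Let $D\subset R^m$ be open. Whenever $0\le N\le n$ and $\bar b,b_{n-N},\dots,b_n\in D$, assume that

$$|Q_n(b(\cdot),\theta(\cdot))-Q_n(\bar b,\theta'(\cdot))|\le w_n\Big\{\max_{n-N\le k\le n}\big(|b_k-\bar b|+|\theta_k-\theta_k'|\big)+q(N)\Big\}. \tag{2}$$

Here $w_n\ge0$ depends only on $e$, and $q(N)\downarrow0$. For $p=0$ this is condition (4) of Ljung (1975). For $p\ge1$ it treats $\theta(\cdot)$ as a free argument, so it does not limit the dependence of $\theta_n$ on old parameters.

When $p\ge1$, three more assumptions are made. Split $\theta=(u,v)\in R^d\times R^{p-d}$ with $1\le d\le p$, put $|\theta|=\max(|u|,|v|)$, and write $G_n=(G_n^u,G_n^v)$. Fix $\kappa,\alpha\in(0,1)$ and $L\ge1$. Fix also a *modulus*: a non-decreasing $\omega:(0,\infty)\to(0,1]$ with $\omega(1)=1$ and $\omega(r)/r$ non-increasing.

**(H1)** The derivatives $\partial_bG_n$ and $\partial_\theta G_n$ are bounded by $L$ and are $\alpha$-Hölder with constant $L$. Everywhere,

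$$\|(\partial_uG_n^u)^{-1}\|\le\frac1{1+3\kappa},\qquad \|\partial_vG_n^u\|\le\kappa,\qquad \|\partial_\theta G_n^v\|\le1+\frac{\kappa^2}4 .$$

**(H2)** In (2), $w_n=L$. The map $Q_n$ is $L$-Lipschitz in the history $h=(b_k,\theta_k)_{k\le n}$ for the norm $|h|=\max_k\max(|b_k|,|\theta_k|)$. Unless $\omega\equiv1$, it is also $C^1$ with

$$\|DQ_n(h)-DQ_n(h')\|\le L\,\omega(|h-h'|).$$

**(H3)** The gains are non-increasing, and $\gamma_1\le\kappa^4/(8L^2)$.

The system is called *hyperbolic* if moreover $\|\partial_\theta G_n^v\|\le1-\kappa$ everywhere. This covers uniformly expanding maps ($d=p$). In suitable linear coordinates it also covers time-varying $C^1$-small perturbations of any hyperbolic toral automorphism, with arbitrary additive inputs.

**Example.** Take

$$x_{n+1}=x_n+\gamma_{n+1}(\cos2\pi\theta_n-x_n),\qquad \theta_{n+1}=2\theta_n+x_n \pmod 1. \tag{3}$$

As $b$ runs over an interval of length $1/(2^n-1)$, the point $\bar\theta_n(b)$ covers the circle. If the correction is viewed as a function of the parameters alone, Ljung's memory condition therefore forces $w_n\to\infty$, and his theorem does not apply.

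The differential inclusion of Borkar (2006) averages over all invariant measures. Because of the fixed point $\theta=-b$, it has a rest point at every solution of $\cos2\pi b=b$. Theorem 1 and Section 4 nevertheless give $x_n\to0$ with probability one (w.p.1) under (H3) and $\gamma_n\log n\to0$. ∎

The following notion is used for systems with neutral modes. Let $Q_j^k(b,\theta)$ be the value of $Q_j(b,\theta(\cdot))$ when $\theta_0=\dots=\theta_{k-1}=0$, $\theta_k=\theta$, and $\theta_{i+1}=G_i(b,\theta_i)$ for $i\ge k$.

The system is *self-averaging* if, for each input, there are vectors $c_j(b)$ in the closed convex hull of the values of $Q_j(b,\cdot)$ with the following property. For every $\varepsilon>0$ there are arbitrarily large $N$ such that

$$\operatorname{Leb}\Big\{u\in W:\Big|\sum_{j=k}^{k+N-1}\big[Q_j^k(b,(u,g(u)))-c_j(b)\big]\Big|>\varepsilon N\Big\}\le\varepsilon \tag{4}$$

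for all $b\in D$, all $k$, all unit cubes $W\subset R^d$ and all 1-Lipschitz maps $g:R^d\to R^{p-d}$.

This concerns only the frozen system. It is a time-varying analogue of equidistribution of unstable discs, as in Dolgopyat (2004). Hyperbolic systems are self-averaging by Lemma A.3.

## 3. Convergence Theorems

Starting from zero, define

$$z_{n+1}(b)=z_n(b)+\gamma_{n+1}\big[Q_n(b,\bar\theta(b))-z_n(b)\big],\qquad r_{n+1}=r_n+\gamma_{n+1}[w_n-r_n].$$

The condition that links the gains to the modulus is

$$\gamma_n\Delta_n\to0,\qquad\text{where}\quad \Delta_n=\sum_{k=1}^n\gamma_k\,\omega(2^{k-n}). \tag{5}$$

**Theorem 1.** Assume (1) and (2). If $p\ge1$, assume also (H1)–(H3), (5), and one of the following:

(a) the system is hyperbolic;

(b) the system is self-averaging and $\gamma_n\log n\to0$.

Suppose that

(i) $r_n$ converges w.p.1, and $z_n(b)\to f(b)$ w.p.1 for each $b$ in a countable dense set $D_0\subset D$.

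Then $f$ is uniformly continuous, and so extends to $D$. Suppose further that

(ii) w.p.1, $x_n\in K$ infinitely often, where $K\subset D$ is compact;

(iii) the ODE $\dot x=f(x)$ in $D$ has a compact asymptotically stable set $\mathcal A$ whose domain of attraction contains $K$.

Then $\operatorname{dist}(x_n,\mathcal A)\to0$ w.p.1.

If solutions of the ODE are not unique, stability and attraction in (iii) refer to all solutions.

**Theorem 2.** There is an absolute constant $\gamma^*>0$ with the following property. Let $\omega$ be any modulus. Let $\{\gamma_n\}$ be any non-increasing sequence with $\gamma_1\le\gamma^*$ that satisfies (1b) but not (5). Then there is an algorithm with $m=2$, $p=1$ and time-varying corrections that satisfies all the other assumptions of Theorem 1(a), with $f(x)=-x$ and $\mathcal A=\{0\}$, and for which $P(x_n\to0)=0$.

Both theorems are proved in the appendix.

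For $p=0$ and $\mathcal A=\{x^*\}$, Theorem 1 is Ljung's theorem. For hyperbolic systems under (2) and (H1)–(H3), the two theorems say that his three conditions suffice exactly when (5) holds. Three cases are shown below, the last column for $\gamma_n=\gamma_1n^{-a}$ with $0<a\le1$.

| Corrections | Condition (5) | Admissible $a$ |
|---|---|---|
| $\sum_j\omega(2^{-j})<\infty$, e.g. Hölder derivatives | always true | all |
| $\omega(r)=(1+\log\frac1r)^{-\beta}$, $0<\beta<1$ | $\gamma_n\sum_{k\le n}\gamma_k(n+1-k)^{-\beta}\to0$ | $a>(1-\beta)/2$ |
| Lipschitz, $\omega\equiv1$ | $\gamma_nt_n\to0$ | $a>1/2$ |

By Kronecker's lemma, the classical condition $\sum\gamma_n^2<\infty$ implies (5) for every modulus.

**Remark.** The proof keeps the input fixed, so $f$ and $\mathcal A$ may depend on it. Some bound on $\gamma_1$ is needed in (H3), as is shown after the proof of Theorem 2.

The boundedness condition (ii) and the stability condition (iii) play the same part as in Ljung's theory. To discuss the noise condition, put, for any sequence $a_j$,

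$$[a]_n=\max\Big\{\Big|\sum_{j=n}^{l-1}\gamma_{j+1}a_j\Big|:\ l\ge n,\ t_l-t_n\le1\Big\}.$$

Then $z_n(b)\to f(b)$ is equivalent to $[Q(b,\bar\theta(b))-f(b)]_n\to0$. For a self-averaging system and non-increasing gains with $\gamma_n\log n\to0$, the appendix shows that

$$[Q(b,\bar\theta(b))-c(b)]_n\to0\quad\text{w.p.1}. \tag{6}$$

In that case (i) is a condition on the vectors $c_j(b)$ alone, and these depend only on the input.

## 4. Applications

Consider the Robbins–Monro scheme

$$x_{n+1}=x_n+\gamma_{n+1}\big[H(x_n,\theta_n)+e_n\big]$$

under (H1)–(H3), (5) and $\gamma_n\log n\to0$. Assume that $[e]_n\to0$ w.p.1. This allows $e\equiv0$, and also the dependent sequences considered by Ljung (1975). In the two cases below (i) holds automatically, so that (ii) and (iii) give convergence.

*Time-invariant hyperbolic systems.* Let $G_n=G$, and put $\tilde c_j=c_j(b)-e_j$. Apply (4) with $g=0$ and $\varepsilon<1/2$. It shows that the sums of $\tilde c_j$ over any two blocks of length $N$ differ by at most $2\varepsilon N$. The averages of $\tilde c_j$ over long blocks therefore converge to a limit $f(b)$, uniformly in the position of the block.

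Summation by parts gives $[\tilde c-f(b)]_n\to0$, and (i) follows from (6). Using (6) with the gains $1/n$ identifies $f(b)$ as the time average of $H(b,\cdot)$ along almost every frozen orbit. This is its mean under the physical (Sinai–Ruelle–Bowen) measure.

*Linear systems with neutral modes.* Let $G_n(b,\theta)=M\theta+a_n(b)$ on $R^p/Z^p$. Here $M$ is a nonsingular integer matrix with no root of unity as an eigenvalue. Other eigenvalues on the unit circle are allowed, as for the companion matrix of $z^4-z^3-z^2-z+1$. Let $u$ belong to the eigenvalues of modulus greater than one, and $v$ to the others. The three inequalities in (H1) hold in suitable Euclidean norms.

Let $\zeta$ be a nonzero integer linear form, and put $\zeta_j=\zeta M^j$. If $\zeta$ vanished on the $u$-space, the $\zeta_j$ would span a rational invariant subspace with all eigenvalues in the closed unit disc. By Kronecker's theorem these would be roots of unity. Hence, for $i<j$, the form $\chi=\zeta_j-\zeta_i$ satisfies

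$$|\chi^u|\ge c(1+3\kappa)^j,\qquad |\chi^v|\le C(1+\kappa^2/4)^j .$$

Shifting $u$ by $\chi^u/(2|\chi^u|^2)$ reverses the sign of $\exp(2\pi\mathrm i\chi^uu)$. For every 1-Lipschitz $g$ this gives

$$\Big|\int_W\exp\big(2\pi\mathrm i\,\chi(u,g(u))\big)du\Big|\le C\,\frac{1+|\chi^v|}{|\chi^u|},$$

which is exponentially small in $j$.

The translations $a_n(b)$ contribute only constant phases. So the sum of $\exp(2\pi\mathrm i\zeta\theta)$ over $N$ steps of a frozen orbit has mean square $O(N)$ on $W$. Approximation of $H(b,\cdot)$ by Fejér sums, uniformly in $b$, now proves (4) with $c_j(b)=f(b)+e_j$, where $f(b)=\int H(b,\theta)\,d\theta$. Thus (i) holds by (6), and Theorem 1(b) applies.

## 5. Conclusions

For the systems on a torus considered here, hyperbolicity can take the place of stable observation dynamics in Ljung's theorem, and the noise condition is still checked with the parameter frozen. Apart from (1b) and (H3), smooth corrections need no condition on the gains. Rougher corrections need exactly (5).

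The assumptions (H1) and (H2) are uniform and global in the parameter. Non-uniformly hyperbolic systems, discontinuous systems and general manifolds are not treated.

## Appendix

### Proof of Theorem 1

Fix an input for which $r_n\to r_\infty$ and for which, for each $b\in D_0$, $z_n(b)\to f(b)$ on a set of $\theta_0$ of positive Lebesgue measure. Almost every input is of this kind. It suffices to show, for almost every $\theta_0$, that infinitely many visits to $K$ imply convergence. Constants $C$ depend only on $\kappa,\alpha,L,\Lambda,q$ and the dimensions.

Two elementary facts are used. First, the solution of $z_{n+1}=z_n+\gamma_{n+1}(a_n-z_n)$ tends to zero if and only if $[a]_n\to0$. Summing the recursion proves one direction. For the other, summation by parts gives $|z_l|\le e^{-(t_l-t_n)}|z_n|+2[a]_n$ when $n$ is large and $t_l-t_n\le1$.

In particular $[w-r_\infty]_n\to0$ and $\gamma_{n+1}w_n\to0$. This gives the second fact: for any sequence $\tilde q(i)\to0$,

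$$\sum_{j=n}^{l-1}\gamma_{j+1}w_j\,\tilde q(j-n)\to0\quad\text{as }n\to\infty,\text{ uniformly for }t_l-t_n\le1. \tag{A.1}$$

In Lemmas A.1–A.6, $p\ge1$. The first two adapt the classical graph transform, distortion and holonomy estimates; see Bowen (1975) and Kifer (2009).

Two dynamics act on histories: the *closed loop* (1a), and the *open loop*, in which $x_{n+1}=x_n$. Use the norm

$$\|h\|=\max_k\max\big(4L\kappa^{-2}|b_k|,|\theta_k|\big).$$

Write a history at time $n$ as $(u,y)$, where $u=u_n$ and $y$ contains all other coordinates. By (H1)–(H3), a step $(u,y)\mapsto(u^+,y^+)$ of either dynamics satisfies

$$\|(\partial_uu^+)^{-1}\|\le\frac1{1+3\kappa},\qquad \|\partial_yu^+\|\le\frac{3\kappa}2,\qquad \operatorname{Lip}y^+\le\nu=1+\frac{\kappa^2}2. \tag{A.2}$$

Put $\lambda=1+3\kappa/2$ and $\sigma=\nu/\lambda<1$. A *leaf* is the graph of a 1-Lipschitz map $u\mapsto y$ defined on all of $R^d$. A graph $v=g(u)$ is regarded as a leaf by setting all parameters equal to $b$ and all earlier states equal to zero.

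**Lemma A.1.** Each step maps a leaf onto a $\sigma$-Lipschitz leaf. The induced map $u\mapsto u^+$ is a bi-Lipschitz bijection of $R^d$ that stretches distances by at least $\lambda$.

Let $J,J'$ be the Jacobians of $u_k\mapsto u_l$ along two orbits on any two leaves. If the starting points avoid a null set in each leaf, then

$$|\log(J/J')|\le C+C\sum_{j=k}^{l-1}\Big\{\big(|x_j-x_j'|+|\theta_j-\theta_j'|\big)^\alpha+\gamma_{j+1}\eta_j\Big\}. \tag{A.3}$$

Here $\eta_j=0$ for two open loops, $\eta_j=\omega(\|h_j-h_j'\|)$ for two closed loops, and $\eta_j=1$ otherwise.

*Proof.* By Hadamard's global inverse function theorem, $u\mapsto u^+(u,y)$ is a diffeomorphism for fixed $y$. It therefore stretches distances by at least $1+3\kappa$. On a leaf, (A.2) then gives $|\Delta u^+|\ge\lambda|\Delta u|$ and $\|\Delta y^+\|\le\nu|\Delta u|$. The image of $u\mapsto u^+$ is closed, and it is open by invariance of domain. This proves the first part.

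Lipschitz maps are differentiable almost everywhere, and bi-Lipschitz maps preserve null sets. Let $H_j$ be the derivative of the leaf at the orbit point at time $j$. Let $M_j$ be the derivative of the step, written in blocks according to $(u,y)$.

If $\omega\equiv1$, replace $DQ_j$ in $M_j$ by the derivative of $Q_j$ along the leaf, viewed as a linear map of $u$ alone. Its norm is at most $L$, so (A.2) and the chain rule along the leaf remain valid. In all cases $\|M_j-M_j'\|$ is at most $C$ times the $j$th term in (A.3).

Put $P_j=M_j^{11}+M_j^{12}H_j$. Then

$$J=\prod_j|\det P_j|,\qquad \|P_j^{-1}\|\le1/\lambda,\qquad H_{j+1}=(M_j^{21}+M_j^{22}H_j)P_j^{-1}.$$

Subtraction gives

$$H_{j+1}-H_{j+1}'=\Big\{\big(M_j'^{\,22}-H_{j+1}'M_j'^{\,12}\big)(H_j-H_j')+O(\|M_j-M_j'\|)\Big\}P_j^{-1}.$$

The coefficient of $\|H_j-H_j'\|$ is at most $(\nu+3\kappa\sigma/2)/\lambda=\nu(1+3\kappa)/\lambda^2<1$. Hence $\sum\|H_j-H_j'\|\le C+C\sum\|M_j-M_j'\|$. Finally, $\big|\log|\det P_j|-\log|\det P_j'|\big|\le C\|P_j-P_j'\|$. ∎

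An *initial leaf* is obtained by fixing $x_0,v_0$ and letting $u_0$ range over $R^d$. Every $u_k$ is a global coordinate on it. Two of its orbits with $|u_l-u_l'|\le C$ satisfy $\|h_j-h_j'\|\le C\lambda^{j-l}$ for $j\le l$. Consequently

$$\sum_{j<l}|Q_j(b,\theta(\cdot))-Q_j(b,\theta'(\cdot))|\le C,\qquad \max_{j\le l}|x_j-x_j'|\le C\sum_{j<l}\gamma_{j+1}\lambda^{j-l}\to0. \tag{A.4}$$

Their Jacobians from time $k$ to time $l$ differ by at most the factor

$$\Gamma_{k,l}=\exp\Big(C+C\sum_{j=k+1}^{l}\gamma_j\,\omega(\lambda^{j-l})\Big).$$

The sum is absent in the open loop. In the closed loop,

$$\log\Gamma_{0,n}=o(1/\gamma_n). \tag{A.5}$$

To see this, take an integer $s$ with $\lambda^s\ge2$, and put $n'=\lceil n/s\rceil$. If $1\le j\le n$ and $i=\lfloor(n-j)/s\rfloor$, then $j\ge n'-i\ge1$ and $\lambda^{j-n}\le2^{-i}$. The sum in $\Gamma_{0,n}$ is therefore at most $s\Delta_{n'}$. Since $\gamma_n\le\gamma_{n'}$, condition (5) gives (A.5).

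A *cell at time $k$* is a cube of the unit grid in the coordinate $u_k$. For a set $E$ of orbits, let $\mu_k(E)$ be the supremum, over these cells, of the $u_k$-measure of $E$ in the cell. If $E'$ is a union of cells at time $l$ and $\sqrt d\,\lambda^{k-l}\le1$, then

$$\mu_k(E'\cap E)\le3^d\,\Gamma_{k,l}\,\mu_k(E')\,\mu_l(E). \tag{A.6}$$

Indeed, the cells at time $l$ that meet a given cell at time $k$ lie in the $3^d$ cells around it. In each of them, $E$ has relative $u_k$-measure at most $\Gamma_{k,l}\mu_l(E)$.

**Lemma A.2.** For a hyperbolic system there are an integer $R>1$ and a sequence $\tilde q(i)\to0$ with the following property. Let $b\in D$ and $k<l$. Let $g$ be 1-Lipschitz and $g'$ be $\sigma$-Lipschitz, and let $W,W'$ be cubes of sides $1$ and $R$. Then there is a bi-Lipschitz map $\psi$ of $W$ into $W'$, with Jacobian between $1/C$ and $C$, such that

$$\big|Q_j^k(b,(u,g(u)))-Q_j^k(b,(\psi u,g'(\psi u)))\big|\le\tilde q(j-k),\qquad k\le j<l.$$

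*Proof.* Translate the first graph and $W$ by a vector of $\Lambda$, so that the points of the two graphs over the centres of $W$ and $W'$ are within $C$ of each other. Then $|g-g'|\le C$ on $W$, with $C$ independent of $R$.

Define $\psi u$ by requiring that the two frozen orbits have the same $u_l$. Their differences satisfy

$$|\Delta u_{j+1}|\ge(1+3\kappa)|\Delta u_j|-\kappa|\Delta v_j|,\qquad |\Delta v_{j+1}|\le(1-\kappa)|\Delta\theta_j|. \tag{A.7}$$

An inequality $|\Delta u_j|>|\Delta v_j|$ would persist and contradict $\Delta u_l=0$. Hence $|\Delta\theta_j|=|\Delta v_j|\le(1-\kappa)^{j-k}|\Delta v_k|$. Also $|\Delta v_k|\le C+\sigma|\Delta v_k|$. It follows that $|\Delta\theta_j|\le C(1-\kappa)^{j-k}$.

Thus $\psi(W)\subset W'$ for a fixed large $R$, and (A.3) bounds the Jacobian. The last claim follows from (2) with $N=\lfloor(j-k)/2\rfloor$. ∎

For a hyperbolic system, define $c_j(b)$ as the mean of $Q_j(b,\bar\theta(b))$ under a *reference law*: $v_0=0$, and $u_0$ has density proportional to $e^{-|u|}$. In both cases (a) and (b), with $b$ understood, write

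$$Y_j=Q_j(b,\theta(\cdot))-c_j(b),\qquad Y_j^k(\theta)=Q_j^k(b,\theta)-c_j(b),\qquad Z_{n,l}=\sum_{j=n}^{l-1}\gamma_{j+1}Y_j .$$

Here $\theta(\cdot)$ is the orbit under consideration. By periodicity and (2) with $N=0$, both $|Y_j|$ and $|Y_j^k|$ are at most a constant $C_0$.

**Lemma A.3.** A hyperbolic system is self-averaging.

Memory loss for time-dependent expanding maps and two-dimensional Anosov maps was studied by Ott, Stenlund and Young (2009) and Stenlund (2011). The proof below uses a doubling argument for variances, as in Ibragimov (1975).

*Proof.* Work with the frozen orbit under the reference law. For $I=[k,k+N)$ put $X_I=\sum_{j\in I}Y_j$. Let $\mathcal F$ be generated by the partition of the $u_k$-space into cubes of side $R$.

The density of $u_k$ varies by a bounded factor on each cube, and $|Y_j-Y_j^k(\theta_k)|\le Lq(j-k)$. Hence Lemma A.2 gives

$$\int_W\Big|\sum_{j\in I}Y_j^k(u,g(u))-a\Big|^2du\le C\,E\big(|X_I-a|^2\mid W'\big)+o(N^2) \tag{A.8}$$

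for every vector $a$, every 1-Lipschitz $g$, every unit cube $W$ and every atom $W'$ of $\mathcal F$. The remainder is uniform in all of these and in $b,k$.

Apply (A.8) to the graph that carries $\theta_k$, and average over the unit cubes. This gives the same bound, with another $C$, for $E|X_I-a|^2$. Take $a=E(X_I\mid W')$. Since $EX_I=0$,

$$\|X_I\|_2^2\le C\operatorname{Var}(X_I\mid\mathcal F)+o(N^2).$$

Therefore $\|E(X_I\mid\mathcal F)\|_2\le\rho\|X_I\|_2+o(N)$ for a constant $\rho<1$.

If $I'=[k-N,k)$, then by (A.4) $X_{I'}$ varies by at most $C$ on each atom of $\mathcal F$. So

$$E\,X_{I'}\cdot X_I\le\|X_{I'}\|_2\,\|E(X_I\mid\mathcal F)\|_2+C\|X_I\|_2 .$$

The bounded sequence $s(N)=\sup_{b,k}\|X_I\|_2/N$ thus satisfies

$$4s(2N)^2\le(2+2\rho)s(N)^2+o(1).$$

Hence $s(2^i)\to0$. Take $a=0$ in (A.8), average over $W'$, and apply Chebyshev's inequality. This gives (4). ∎

Call $[n,l)$ a *$\delta$-interval* of an orbit if $|x_j-b|\le\delta$ for $n\le j<l$.

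**Lemma A.4.** Let the system be self-averaging. For each $\varepsilon>0$ there are $\delta,c>0$ with the following property. For every $b\in D$, every $\tau\in(0,1]$, every initial leaf, either dynamics, and all large $n$,

$$\mu_n\big\{\text{some }\delta\text{-interval }[n,l)\text{ has }t_l-t_n\le\tau\text{ and }|Z_{n,l}|>\varepsilon\tau\big\}\le\exp(-c\tau/\gamma_{n+1}).$$

*Proof.* Let $C_1\ge1$ bound $3^d\Gamma_{k,l}$ for $t_l-t_k\le1$. Choose $\varepsilon'\le\min(\varepsilon,1)$ with $2C_1(\varepsilon')^{\varepsilon}\le e^{-1}$. Choose a large $N$ for which (4) holds with $\varepsilon'$, and then a small $\delta$.

On a $2\delta$-interval $I=[k,k+N)$, the orbit stays within $2\delta NL^N$ of the frozen orbit from $\theta_k$. By (2), the choices of $N$ and $\delta$ can therefore be made so that

$$\sum_{j\in I}|Y_j-Y_j^k(\theta_k)|\le L\sum_{i<N}q(i)+2\delta N^2L^{N+1}\le\varepsilon N. \tag{A.9}$$

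Call the block $I$ *bad* if it is a $\delta$-interval and $|\sum_IY_j|>3\varepsilon N$. Let $E'$ be the union of the cells at time $k+N$ that contain an orbit for which $I$ is bad.

By (A.4), for large $N$ and $k$, every orbit in $E'$ has $I$ as a $2\delta$-interval and has $|\sum_IY_j|>2\varepsilon N$. The leaf at time $k$ projects onto a 1-Lipschitz graph $v=g(u)$. Hence (A.9) and (4) give $\mu_k(E')\le\varepsilon'$.

Consider $s$ consecutive blocks starting at a large time $n$, and prescribe $i$ of them. Apply (A.6) once for each block, beginning with the last. For a block that is not prescribed, take $E'$ to be the whole leaf. The set on which all prescribed blocks are bad then has $\mu_n\le C_1^s(\varepsilon')^i$.

The set with at least $\varepsilon s$ bad blocks therefore has $\mu_n\le(2C_1)^s(\varepsilon')^{\varepsilon s}\le e^{-s}$. Put $s_0=\lceil\varepsilon\tau/(N\gamma_{n+1})\rceil$ and sum over $s\ge s_0$. Outside a set with $\mu_n\le2e^{-s_0}$, every $\delta$-interval $[n,l)$ satisfies

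$$\Big|\sum_{j=n}^{l-1}Y_j\Big|\le(3+C_0)\varepsilon(l-n)+C_0N(s_0+1).$$

The gains are non-increasing, so summation by parts gives $|Z_{n,l}|\le(3+3C_0)\varepsilon\tau$ when $t_l-t_n\le\tau$ and $n$ is large. Take $c=\varepsilon/(2N)$ and rename $\varepsilon$. ∎

Apply Lemma A.4 with $\tau=1$ to the open loop at $b$. There $\mu_0(E)\le C\mu_n(E)$ for large $n$, by (A.6). Hence $[Y]_n\to0$ locally in measure as a function of $\theta_0$.

If $\gamma_n\log n\to0$, the bounds are summable, and the Borel–Cantelli lemma proves (6). Neither (5) nor the bound on $\gamma_1$ is used in the open loop.

For general gains, compare the convergence in measure with (i), which holds on a set of positive measure. This yields

$$[c(b)-f(b)]_n\to0,\qquad b\in D_0. \tag{A.10}$$

For $\tau\in(0,1]$, cut the large times into consecutive *windows* $I_i=[n_i,n_{i+1})$ with $\tau/2\le t_{n_{i+1}}-t_{n_i}\le\tau$. Write

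$$\bar\gamma_i=\gamma_{n_i+1},\qquad Z_i=Z_{n_i,n_{i+1}},\qquad S_i(\theta)=\sum_{j\in I_i}\gamma_{j+1}Y_j^{n_i}(\theta).$$

For $\varepsilon>0$ put

$$\beta_i=\sup_{g,W}\operatorname{Leb}\{u\in W:|S_i(u,g(u))|>\varepsilon\tau\},$$

the supremum being over 1-Lipschitz maps and unit cubes.

**Lemma A.5.** If the system is hyperbolic and $b\in D_0$, then $\sum_i\beta_i<\infty$ for all $\varepsilon$ and $\tau$.

*Proof.* Suppose that the sum diverges. Consider the open loop at $b$ on any initial leaf, and fix large $i_0<i_1$.

Construct nested partitions $\mathcal P_i$ backwards. Let $\mathcal P_{i_1+1}$ be the grid of side $3R$ at time $n_{i_1+1}$. Given $\mathcal P_{i+1}$, pick one point in each atom. Form $\mathcal P_i$ by merging the atoms whose points lie in the same cube of the grid of side $3R$ at time $n_i$.

The number of steps in a window tends to infinity. By induction, the atoms of $\mathcal P_{i+1}$ have diameter at most $3R\sqrt d+2$ at time $n_{i+1}$, and hence at most 1 at time $n_i$. So each atom of $\mathcal P_i$ lies within distance 1 of its cube and contains the middle cube of side $R$.

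By Lemma A.2 and (A.1), the set $\{|S_i(\theta_{n_i})|>\varepsilon\tau/2\}$ has measure at least $\beta_i/C$ in that middle cube. Let $A_i$ be the union of the atoms of $\mathcal P_{i+1}$ that meet this set. By (2), (A.1) and (A.4), $|Z_i|>\varepsilon\tau/4$ throughout $A_i$.

Distortion is bounded in the open loop. Hence $A_i$ has relative $u_0$-measure at least $\beta_i/C$ in every atom of $\mathcal P_i$. The partitions are nested, so the orbits that avoid $A_{i_0},\dots,A_{i_1}$ have relative measure at most $\prod_{i=i_0}^{i_1}(1-\beta_i/C)$ in every atom of $\mathcal P_{i_0}$.

These atoms have $u_0$-diameter at most 1. Let $i_1\to\infty$ and then $i_0\to\infty$. For almost every $u_0$, $|Z_i|>\varepsilon\tau/4$ for infinitely many $i$. This holds for every $v_0$, and contradicts (i) and (A.10). ∎

The next lemma transfers the noise condition to the closed loop. The device of looking for two deviations, so that a probability gets squared, is familiar from Hoffmann-Jørgensen (1974).

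**Lemma A.6.** For each $\varepsilon>0$ there is $\delta>0$ such that, for every $b\in D_0$ and almost every $\theta_0$, the closed loop satisfies

$$|Z_{n,l}|\le6\varepsilon(t_l-t_n)+o(1)\quad\text{as }n\to\infty,$$

uniformly over $\delta$-intervals with $t_l-t_n\le1$.

*Proof.* Take $c$ from Lemma A.4, and let $2\delta$ be at most the radius given there. Fix $\tau$ and an initial leaf. Define

$$B_i=\{I_i\text{ is a }\delta\text{-interval},\ |Z_i|>3\varepsilon\tau\},\qquad B_i^+=\{I_i\text{ is a }2\delta\text{-interval},\ |Z_i|>2\varepsilon\tau\}.$$

We claim that, for $\delta$ small independently of $\tau$ and $b$, there is a summable sequence $\beta_i'$ with

$$\mu_{n_i}(B_i^+)^2\le\beta_i'\exp\big(-c\tau/(2\bar\gamma_i)\big)\quad\text{for large }i. \tag{A.11}$$

Lemma A.4 gives $\mu_{n_i}(B_i^+)\le\exp(-c\tau/\bar\gamma_i)$. In case (b), take $\beta_i'=\exp(-c\tau/\bar\gamma_i)$. In case (a), make the same choice for the windows in which the gain falls below $\bar\gamma_i/2$. Along those windows $\bar\gamma_i$ decreases geometrically, so the sum is finite.

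Any other window $I_i=[k,l)$ has $l-k\le2\tau/\bar\gamma_i$. Let $v=g(u)$ be the projection of the closed-loop leaf at time $k$. It is $\sigma$-Lipschitz. Pair the closed-loop orbit through $u_k=u$ with the frozen orbit that starts on this graph at time $k$ and has the same $u_l$. Call its starting coordinate $\psi u$. By Lemma A.1, $\psi$ is bi-Lipschitz.

On $B_i^+$, the differences of the paired orbits obey (A.7) up to errors $2L\delta$. Moreover $\Delta u_l=0$ and $|\Delta v_k|\le\sigma|\Delta u_k|$. So $\Theta=\max_{k\le j\le l}|\Delta\theta_j|$ satisfies

$$\Theta\le\max\Big\{\frac{(1+\kappa)\Theta+2L\delta}{1+3\kappa},\ (1-\kappa)\Theta+2L\delta,\ \sigma\Theta\Big\},$$

and hence $\Theta\le2L\delta/\kappa$.

By (2) and (A.1), $|Z_i-S_i(\psi u,g(\psi u))|\le C\delta\tau+o(1)\le\varepsilon\tau$ for small $\delta$ and large $i$. Thus $\psi$ maps the part of $B_i^+$ in one cell into the part of $\{|S_i|>\varepsilon\tau\}$ in the $3^d$ surrounding cells. Estimating its Jacobian by (A.3) gives

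$$\mu_{n_i}(B_i^+)\le C\beta_i\exp(C\delta^\alpha\tau/\bar\gamma_i).$$

Multiply this by the bound from Lemma A.4, and take $C\delta^\alpha\le c/2$. The result is (A.11) with $\beta_i'=C\beta_i$, which is summable by Lemma A.5.

Now let $i<j\le i+2/\tau$. By (A.4), for large $i$ the cells at time $n_j$ that meet $B_i$ lie in $B_i^+$. Also $\Gamma_{n_i,n_j}\le C$. Two applications of (A.6), followed by (A.5) and (A.11), give for large $i$

$$\mu_0(B_i\cap B_j)\le C\,\Gamma_{0,n_i}\,\mu_{n_i}(B_i^+)\,\mu_{n_j}(B_j^+)\le\sqrt{\beta_i'\beta_j'}\le\beta_i'+\beta_j' .$$

These bounds are summable over the pairs. Almost everywhere, only finitely many of the events $B_i\cap B_j$ occur.

A late $\delta$-interval with $t_l-t_n\le1$ consists of at most $2(t_l-t_n)/\tau$ whole windows and two end pieces. The event $B_i$ occurs for at most one of those windows. Hence

$$|Z_{n,l}|\le6\varepsilon(t_l-t_n)+3C_0\tau.$$

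Let $\tau$ run through $1,1/2,1/3,\dots$, and use Fubini's theorem in $v_0$. ∎

From here on $p=0$ is included. In that case put $c_j(b)=Q_j(b)$. Then $Z_{n,l}=0$, and (A.10) is condition (i).

*Continuity of $f$.* Let $\delta$ correspond to $\varepsilon$ in Lemma A.4, and take $b,b'\in D_0$ with $|b-b'|\le\delta$. Run the open loop at $b'$, and let $l$ be the last index with $t_l-t_n\le1$. By (i) at $b'$, (2), (A.1) and (A.10), on a set of positive measure

$$|f(b')-f(b)|\le|Z_{n,l}|+r_\infty\delta+o(1).$$

By Lemma A.4, the measure of $\{|Z_{n,l}|>\varepsilon\}$ tends to zero locally. Hence $|f(b')-f(b)|\le\varepsilon+r_\infty\delta$. Since $\delta$ may be decreased, $f$ is uniformly continuous.

*Convergence.* Combine Lemma A.6, (A.10), (A.1), and (2) with $N=j-n$. For almost every $\theta_0$, every rational $\varepsilon>0$, every sufficiently small $\delta$ and every $b\in D_0$,

$$|x_l-x_n-(t_l-t_n)f(b)|\le7\varepsilon(t_l-t_n)+o(1). \tag{A.12}$$

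This holds uniformly over $\delta$-intervals with $t_l-t_n\le1$ on which the estimates lie in $D$. It takes the place of Lemma A.1 of Ljung (1975), and the rest is a Lyapunov argument like his.

We use the converse theorem of Teel and Praly (2000). For continuous $f$, under (iii), the domain of attraction is open. It carries a smooth $V\ge0$ with compact sublevel sets, vanishing exactly on $\mathcal A$, such that $V'f\le-V$.

Choose $V_0\ge1$ with $K\subset K_1=\{V\le V_0\}$. Let $K_2$ be a compact neighbourhood of $K_1$ in the domain of attraction, and put $F=1+\max_{K_2}|f|$.

Let $\varepsilon<1/7$. Take $\delta\le1$ so small that (A.12) holds, that $K_2$ contains the $2\delta$-neighbourhood of $K_1$, and that $f,V,V'$ vary by at most $\varepsilon$ over distances $\delta$ in $K_2$. Put $\tau=\delta/(4F)$. Cover $K_1$ by finitely many balls of radius $\delta/2$ with centres in $D_0$.

Suppose that $n$ is large and $x_n\in K_1$. Let $b$ be the centre of a ball containing $x_n$, and let $n'$ be the last index with $t_{n'}-t_n\le\tau$. Induction on $l$ in (A.12) shows that $|x_l-x_n|<\delta/2$ for $n\le l\le n'$. Hence $x_{n'}-x_n=\tau f(x_n)+O(\varepsilon\tau)$.

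Given $a\in(0,1)$, a small enough $\varepsilon$ therefore yields

$$V(x_{n'})\le(1-\tau)V(x_n)+a\tau,\qquad V(x_l)\le V(x_n)+a\quad(n\le l\le n').$$

In particular $x_{n'}\in K_1$, so the step can be repeated. Starting from a late visit to $K$ gives $\limsup V(x_n)\le2a$. Since $a$ is arbitrary, Theorem 1 follows. ∎

### Proof of Theorem 2

The algorithm will slowly concentrate the state near preimages of an unstable fixed point. Steering a chaotic system by tiny parameter changes is the idea of Ott, Grebogi and Yorke (1990).

Let $x=(\xi,y)$, $x_0=0$ and $D=R^2$, and let $\theta_0$ be uniform on $[0,1)$. Put

$$a_n=\sum_{j\ge0}2^{-j-1}\prod_{i=1}^{j}(1-\gamma_{n+i})\in[\tfrac12,1],$$

so that $2a_n=1+(1-\gamma_{n+1})a_{n+1}$. Consider

$$\theta_{n+1}=2\theta_n+y_n,\qquad Q_n=\big(\chi_n\cos2\pi\theta_n-\xi_n,\ \ g_n(\theta_n+a_ny_n)-y_n\big).$$

The variable $u_n=\theta_n+a_ny_n$ then obeys

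$$u_{n+1}=2u_n+a_{n+1}\gamma_{n+1}g_n(u_n). \tag{A.13}$$

Times $0=l_0<k_1<l_1<k_2<\dots$ are chosen below. On $[k_j,l_j)$ let $\chi_n=1$ and $g_n=0$. On $[l_{j-1},k_j)$ let $\chi_n=0$ and

$$g_n(u)=-\frac{\omega_n2^{n-k_j}}{2\pi}\sin\big(2\pi2^{k_j-n}u\big),\qquad \omega_n=\omega(2^{n+1-k_j}).$$

Since $|g_n'|\le1$, each step of (A.13) is a diffeomorphism, and each $u_n$ has a density.

*Choice of the times.* As (5) fails, $\gamma_l\Delta_l\ge c>0$ for infinitely many $l$. Given $l_{j-1}$, let $l_j$ be such an index, and let $k_j$ be the least index with $t_{l_j}-t_{k_j}\le1$. Take $l_j$ so large that $k_j>l_{j-1}$ and the following hold.

1. $\gamma_{k_j}\le j^{-5}/2$.
2. The distribution function of $2^{k_j-l_{j-1}}u_{l_{j-1}}$ mod 1 is within $1/j$ of the uniform one. This is possible by the Riemann–Lebesgue lemma.
3. $\sum_{n=l_{j-1}}^{k_j-1}\gamma_{n+1}\omega_n\ge c/(2\gamma_{l_j})$. This is possible because the sum is at least $\Delta_{k_j}-t_{l_{j-1}}\ge\Delta_{l_j}-1-t_{l_{j-1}}$.

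*The assumptions.* The system is hyperbolic with $\kappa=1/3$. With $r_0=2^{n+1-k_j}$, the monotonicity of $\omega(r)$ and of $\omega(r)/r$ gives

$$|g_n'(u)-g_n'(u')|\le\omega(r_0)\min\big(2,\,4\pi|u-u'|/r_0\big)\le4\pi\,\omega(|u-u'|).$$

Also $\min(r,1)\le\omega(r)$. Hence (2), (H1) and (H2) hold with $q=0$ and an absolute constant $L$. This fixes $\gamma^*$ through (H3). Both coordinates of $x_n$ stay in $[-1,1]$, which gives (ii).

For frozen $b$, the variables $\cos2\pi\bar\theta_n(b)$ are orthogonal. Every gain-weighted partial sum of them on $[k_j,l_j)$ thus has second moment at most $\gamma_{k_j}$. Each such sum is within $1/j$ of one of $j+1$ fixed partial sums. The largest of them therefore exceeds $2/j$ with probability at most $(j+1)j^2\gamma_{k_j}\le j^{-2}$.

Furthermore, $\sup|g_n|$ sums to at most 1 over $[l_{j-1},k_j)$, and $t_{l_j}-t_{k_j}\ge1/2$. The Borel–Cantelli lemma now gives $[Q(b,\bar\theta(b))+b]_n\to0$ w.p.1. So (i) and (iii) hold with $f(b)=-b$.

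*Non-convergence.* On $[l_{j-1},k_j]$ put $s_n=2^{k_j-n}u_n$. By (A.13),

$$s_{n+1}=s_n-\frac{a_{n+1}\gamma_{n+1}\omega_n}{4\pi}\sin2\pi s_n .$$

Fix $\eta\in(0,1/2)$. If $\operatorname{dist}(s_n,Z)\le1/2-\eta$, this step multiplies the distance by a factor between $0$ and $1-c_\eta\gamma_{n+1}\omega_n$, where $c_\eta>0$. Put $\tau=\min(1/4,\,c\,c_\eta/2)$. By properties 2 and 3,

$$\operatorname{dist}(u_{k_j},Z)\le\exp(-\tau/\gamma_{l_j})$$

with probability at least $1-2\eta-o(1)$. With probability at least $1-2\eta$, this happens for infinitely many $j$.

For such a $j$, consider the times $n\ge k_j$ with $t_n-t_{k_j}\le\tau$. They lie before $l_j$, so $n-k_j\le\tau/\gamma_{l_j}$, and $u_n$ is simply doubled at each step. Hence

$$\operatorname{dist}(u_n,Z)\le(2/e)^{\tau/\gamma_{l_j}}\to0.$$

If $x_n\to0$, then $\cos2\pi\theta_n\to1$ uniformly on these stretches, and $\xi_n$ increases by $\tau-o(1)$ over each of them. This is a contradiction. Thus $P(x_n\to0)\le2\eta$ for every $\eta$. ∎

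**Remark.** The same scheme shows that the bound on $\gamma_1$ in (H3) cannot be dropped. Let $\gamma_n\log n\to0$, $\chi_n\equiv1$, and $g_n=0$ for $n\ge1$. Take $g_0=-2\phi/(a_1\gamma_1)$, where $\phi$ is smooth and 1-periodic with $\phi(u)=u$ for $|u|\le1/4$. Now $L$ is of order $1/\gamma_1$, and that bound is the only assumption violated. With probability at least $1/2$, $u_n$ is an integer for all $n\ge1$, and then $\xi_n\to1$.
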